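# Characterizing Observational Prediction-Powered Inference through Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference on a drifting data stream normally requires the probability with which each label was collected. Imputation through conformal sets has been proposed as a way around this requirement. However, sets of length $\ell$ and miscoverage $\eta$ give intervals of length about $\ell+2\eta$, however many labels arrive. We determine what is achievable. Let the data be bounded but otherwise arbitrary, and let the labels arrive either with a logged probability or according to an unknown member of a class $\mathcal G$. For every $\mathcal G$, the minimax length of a valid confidence interval from order $n$ labels is, up to constants,
$$\ell\,\varrho(n)+\eta\,\varrho(\eta n),\qquad \varrho(k)=\frac1{\sqrt k}+\frac{R_k}{k},$$
where $R_k$ is the minimax regret of online square-loss regression over $\mathcal G$. The constants depend only on the confidence level and an overlap parameter. Consistent inference is therefore possible exactly when $\mathcal G$ is online learnable, and otherwise the conformal length is optimal up to a constant. Our procedure also yields e-values and confidence sequences. When $R_n=o(\sqrt n)$, it loses nothing to first order against prediction-powered inference with known labelling probabilities.

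## 1 Introduction

Prediction-powered inference (Angelopoulos et al., 2023) imputes missing labels with a black-box model and uses a few true labels to remove the bias. If the analyst decides which points are labelled, this works even under arbitrary distribution shift. In a deployed system, however, labels come from complaints, referrals and audits, and their probabilities are unknown or only nominally known.

Csillag et al. (2025a) proposed to handle this observational regime by imputing through a conformal set-predictor that is calibrated online. Their proposal leaves two difficulties. First, their intervals have length about $\ell+2\eta$ (their Proposition 2.4), which does not shrink with more labels. Second, their e-values need a bound on the miscoverage at each round. Under arbitrary drift, online conformal prediction only controls an average over the labelled rounds (Angelopoulos et al., 2024). This raises the question of how much can be inferred from a drifting stream whose labels we did not choose.

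We answer this question for every class of labelling mechanisms. The answer depends on the class only through its regret in online regression.

**Our contributions**

- We characterize the optimal interval length up to constants, with no logarithmic gap (Theorem 2.4). The lower bound holds class by class, and needs no convexity, smoothness or entropy condition.
- We obtain a dichotomy (Corollary 2.5). Either the class is online learnable and the optimal length tends to zero, or no method improves on the order $\ell+\eta$.
- We give a procedure that attains the bound using online regression algorithms as black boxes. It is anytime-valid, and its error exceeds that of the known-probability estimator by $O((1+R_n)/n)$.

### 1.1 Related work

**Known labelling probabilities.** Sequential methods based on augmented inverse probability weighting (Robins et al., 1994) include those of Waudby-Smith et al. (2024), Zrnic & Candès (2024) and Csillag et al. (2025b). Lee & Ma (2024) use online learning to fit the outcome model in this setting.

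**Unknown labelling probabilities.** Some restriction on the mechanism or the outcomes is unavoidable (Robins & Ritov, 1997). For i.i.d. data, calibrating imputations protects against errors in the propensities (Kim et al., 2022; van der Laan et al., 2024), and we use this idea. Qiao et al. (2026) give a doubly robust form of online conformal prediction.

The closest results are those of Gu et al. (2026) and Gu (2026). For i.i.d. data, they show that balancing against a black-box class reduces the effect of its stochastic error to the square of that error. They also show that this is optimal for a worst-case class. Our term $R_n/n$ plays the role of that square for arbitrary adaptive streams, where we show that it is necessary for each class.

**Online learning.** Rakhlin & Sridharan (2014) bound $R_k$ by sequential entropy. Our procedure uses defensive forecasting (Vovk et al., 2005) and, like Garg et al. (2024), obtains calibration from square-loss learners. Our lower bound uses minimax duality for regret (cf. Abernethy et al., 2009) and an informed player who gradually reveals a secret (Aumann & Maschler, 1995). Its main new step converts regret into selection bias that cannot be detected.

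## 2 Method

Fix $\kappa\in(0,1/2)$, a labelling scale $p\in(0,1]$, and a nonempty class $\mathcal G$ of functions $\mathcal X\to J:=[\kappa,1-\kappa]$. A *stream with mechanism $g$* is a sequence $(X_t,Y_t,A_t)\in\mathcal X\times[0,1]\times\{0,1\}$, adapted to a filtration $(\mathcal F_t)$, such that
$$\mathbb P[A_t=1\mid \mathcal F_{t-1},X_t,Y_t]=p\,g(X_t)\quad\text{for all }t. \tag{1}$$
Nothing else is assumed. In particular, $(X_t,Y_t)$ may depend arbitrarily on the past.

We know $\kappa$, $p$ and $\mathcal G$, and we observe $(X_t,A_t,A_tY_t)$. We also receive a prediction $m_t\in[0,1]$ and a nonempty predictive interval $I_t\subseteq[0,1]$, both computed from $X_t$ and the observed past. The estimand is $\theta_t=\frac1t\sum_{s\le t}Y_s$. At horizon $T$, the expected number of labels is of order $n:=pT$.

For a class $\mathcal H$ of functions into $[0,1]$, the minimax regret is
$$R_k(\mathcal H)=\sup_{x_1}\inf_{h_1}\max_{o_1}\cdots\sup_{x_k}\inf_{h_k}\max_{o_k}\ \sup_{\varphi\in\mathcal H}\sum_{i=1}^k\big[(h_i-o_i)^2-(\varphi(x_i)-o_i)^2\big],$$
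with predictions $h_i\in[0,1]$ and outcomes $o_i\in\{0,1\}$. We write $R_k=R_{\lceil k\rceil}(\mathcal G)$ for real $k>0$. As usual, we take near-optimal learners to be measurable.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\kappa$ and the level $\alpha$. All proofs are in Appendix A.

### 2.1 Warmup: mean estimation

Write $w_t=1/g(X_t)$, $v(w)=w(w-p)$, and $e_t=|Y_t-m_t|$ for the conformity score. If $g$ were known, we would use the prediction-powered estimator
$$\theta^{\rm or}_T=\frac1T\sum_{t\le T}\Big(m_t+\frac{A_tw_t}{p}(Y_t-m_t)\Big).$$
Replacing $w_t$ by an estimate $\hat w_t$ creates a bias of first order in $w_t-\hat w_t$. We remove it by moving $m_t$ to an imputation $f_t$ whose residuals are nearly uncorrelated with every possible value of this error. We also forecast the score $e_t$ by a number $\sigma_t$, so that $g$ is learned only where the predictions are poor.

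The procedure keeps five wealths $W^1,\dots,W^5$, initially equal to $1$. It also runs four online learners, whose square losses are multiplied by weights revealed after each prediction. Round $t$ proceeds as follows.

(i) Learner 0 predicts $h^0_t\in[0,1]$, competing with $g(X_t)/(1+g(X_t))$ for $g\in\mathcal G$. Let $\hat w_t$ be $1/h^0_t-1$, clipped to $[1/(1-\kappa),1/\kappa]$.

(ii) Let $\delta_t=\kappa(1/g(X_t)-\hat w_t)\in[-1,1]$, viewed as a function of $g\in\mathcal G$. Learners 1, 2 and 3 predict $h^1_t,h^2_t,h^3_t\in[-1,1]$, competing with $\delta_t$, $-\delta_t$ and $\delta_t^2$ respectively.

(iii) Choose $(f_t,\sigma_t)$ in the triangle $\mathrm{conv}\{(y,|y-m_t|):y\in[0,1]\}$ to maximize the concave quadratic
$$(W^1h^1_t+W^2h^2_t)f+(W^3h^3_t-W^4)\sigma-\tfrac12W^5\kappa^2v(\hat w_t)(f-m_t)^2 .$$

(iv) With $z_t=Y_t-f_t$, output the pseudo-label $\hat Y_t=f_t+A_t\hat w_tz_t/p$.

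(v) Give learner 0 the outcome $A_t/(A_t+p)$ with weight $\sigma_t(A_t+p)/2$. Set $r^1_t=r^2_t=z_t$ and $r^3_t=e_t-\sigma_t$. For $j=1,2,3$, give learner $j$ the outcome $\operatorname{sign}r^j_t$ with weight $A_t|r^j_t|$. Multiply each $W^j$ by $1+A_t\xi^j_t/2$, where
$$\xi^j_t=h^j_tr^j_t\ \ (j\le3),\qquad \xi^4_t=\sigma_t-e_t,\qquad \xi^5_t=\kappa^2v(\hat w_t)(m_t-f_t)z_t .$$

The label $Y_t$ is used only when $A_t=1$. Our estimator is $\hat\theta_t=\frac1t\sum_{s\le t}\hat Y_s$.

Let $\mathrm{Reg}_t$ be the sum of the positive parts of the four weighted regrets, each taken against the best $g\in\mathcal G$. This quantity is observable, and any known upper bound may be used in its place. Define the martingale differences $\zeta_t=(A_tw_t-p)z_t$ and the variance processes
$$U_t=\sum_{s\le t}A_sv(w_s)z_s^2,\qquad \hat V_t=\sum_{s\le t}A_sv(\hat w_s)e_s^2,\qquad V_t=\sum_{s\le t}A_sv(w_s)e_s^2 .$$

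**Lemma 2.1.** *For any learners and any stream with mechanism in $\mathcal G$, there is a positive martingale $N_t$ with $N_0=1$ such that $\Gamma_t:=1+\mathrm{Reg}_t+8\log N_t\ge1$. Moreover, for all $t$ and all $\epsilon\in(0,1]$:*

*(a)* $\big|pt(\hat\theta_t-\theta_t)-\sum_{s\le t}\zeta_s\big|\le C\Gamma_t$;

*(b)* $U_t\le(1+\epsilon)\hat V_t+C\Gamma_t/\epsilon$ *and* $\hat V_t\le(1+\epsilon)V_t+C\Gamma_t/\epsilon$;

*(c)* $\sum_{s\le t}A_s\sigma_s\le3\sum_{s\le t}A_se_s+7$.

The regret thus enters additively, and the recalibration does not increase the leading term of the variance.

**Proposition 2.2.** *For each $k\ge1$, the learners can be chosen so that $\mathbb E\,\mathrm{Reg}_T\le C(1+R_k)$ whenever $\mathbb E\sum_{t\le T}A_te_t\le k$. With the choice $k=n\ge1$, every stream with mechanism in $\mathcal G$ satisfies*
$$\|\hat\theta_T-\theta_T\|_{L^2}\le\|\theta^{\rm or}_T-\theta_T\|_{L^2}+C\,\frac{1+R_n}{n}.$$

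### 2.2 Inference with e-values

**Proposition 2.3.** *There are $C_0,\lambda_0>0$, depending only on $\kappa$, with the following property. Fix $\lambda\in(0,\lambda_0]$ and put*
$$\Pi_t=\tfrac12\lambda^2(1+C_0\lambda)\hat V_t+C_0\lambda(1+\mathrm{Reg}_t).$$
*For any learners and any stream with mechanism in $\mathcal G$,*
$$\mathbb P\Big[\forall t:\ |\hat\theta_t-\theta_t|\le\frac{\log(2/\alpha)+\Pi_t}{\lambda pt}\Big]\ge1-\alpha. \tag{2}$$
*If in addition $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\mu_t$ for all $t$, with $\mu_t$ known and predictable, then*
$$E_t=\exp\Big\{\lambda p\sum_{s\le t}(\hat Y_s-\mu_s)-\Pi_t-\lambda^2p^2t/8\Big\}$$
*is an e-value at every stopping time.*

Taking $Y_t$ to be the loss of a deployed model gives risk monitoring from observational labels under arbitrary drift. No coverage property of a set-predictor is assumed.

The boundary has the usual Bernstein form. If $\lambda=\sqrt{2\log(2/\alpha)/V}\le\lambda_0$ for a fixed $V$, then whenever $\hat V_t\le V$ the radius in (2) is at most
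$$\frac{\sqrt{2V\log(2/\alpha)}+C_0\big(1+\log(2/\alpha)+\mathrm{Reg}_t\big)}{pt}.$$

### 2.3 The optimal interval length

Suppose now that each point also carries a logged labelling probability $pq$, with $q\in J$, which may or may not be the one actually used. Formally, the covariate is $(x,q)\in\mathcal X\times J$, and the class gains one element:
$$\mathcal G^+=\{(x,q)\mapsto g(x):g\in\mathcal G\}\cup\{(x,q)\mapsto q\}.$$
Section 3.2 shows that some such enlargement is needed for a result that covers every class.

Call an interval procedure *valid* if it covers $\theta_T$ with probability at least $1-\alpha$ on every stream with mechanism in $\mathcal G^+$. Let $\mathcal L_T(\ell,\eta)$ be the infimum, over valid procedures, of the worst expected length over those streams and predictive intervals that satisfy
$$\operatorname{leb}I_t\le\ell\ \text{ for all }t,\qquad \frac1T\sum_{t\le T}\mathbb P[Y_t\notin I_t]\le\eta. \tag{3}$$

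**Theorem 2.4.** *Let $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$ and $\kappa$, such that for every $\mathcal G$, $p$ and $T$, and all $\ell,\eta\in[0,1]$ with $\eta n\ge C$,*
$$c\,\big[\ell\varrho(n)+\eta\varrho(\eta n)\big]\ \le\ \mathcal L_T(\ell,\eta)\ \le\ C\,\big[\ell\varrho(n)+\eta\varrho(\eta n)\big],$$
*where $\varrho(k)=k^{-1/2}+R_k/k$.*

Each term of the conformal length is discounted at its own sample size. The set length is discounted at the number of labels, and the miscoverage at the number of miscovered labels.

The upper bound applies (2) separately to the parts of $Y_t$ inside and outside $I_t$. For the lower bound, an adversary who knows $g$ correlates the outcomes with the part of $g(X_t)$ that cannot yet be predicted. The observed data then look exactly as if the logged probabilities had been used on a different stream. The obstacle is that label arrivals leak information about $g$. We show that each nat of leaked information destroys at most half a unit of the remaining regret, and that the adversary can collect a comparable amount of bias as it leaks.

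Since $R_k$ is subadditive, $r=\lim_kR_k/k=\inf_kR_k/k$ exists. The class is *online learnable* when $r=0$. Theorem 2.4 immediately gives the following.

**Corollary 2.5.** *Fix $\ell\in[0,1]$ and $\eta\in(0,1]$, and let $n\to\infty$.*

*(a) $\mathcal L_T(\ell,\eta)\to0$ if and only if $\mathcal G$ is online learnable.*

*(b) If $\mathcal G$ is not online learnable, then eventually $cr(\ell+\eta)\le\mathcal L_T(\ell,\eta)\le C(\ell+\eta)$.*

*(c) $\mathcal L_T(\ell,\eta)=O(n^{-1/2})$ if and only if $R_k=O(\sqrt k)$.*

## 3 Case Studies

### 3.1 Finite, parametric and Lipschitz mechanisms

We use the regret bounds of Rakhlin & Sridharan (2014, Theorem 1). A finite class has $R_k=O(\log|\mathcal G|)$, and a class with sequential covering numbers $\epsilon^{-d}$ has $R_k=O(d\log k)$. By Proposition 2.2, not knowing the mechanism costs $o(n^{-1/2})$ as long as $\log|\mathcal G|$, or $d\log n$, is $o(\sqrt n)$.

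Sequential entropy of order $\epsilon^{-d}$ with $d>2$ gives $R_k=O(k^{1-1/d})$. This is sharp for the 1-Lipschitz mechanisms on $[0,1]^d$ with $d\ge3$. Indeed, fair coin outcomes on $k$ grid points can be matched by a function with values $\frac12\pm ck^{-1/d}$. For this class, with constants that also depend on $d$,
$$\mathcal L_T(\ell,\eta)\asymp\big(\ell+\eta^{1-1/d}\big)\,n^{-1/d}.$$

### 3.2 Auditing above an unknown threshold

Take $p=1$, $\kappa=1/4$ and $g_\tau(x)=\frac14+\frac12\mathbf 1[x\ge\tau]$ on $[0,1]$. Bisection with fair coin outcomes gives $R_k\ge3k/16$, although the class has VC dimension one.

If these are the only candidates, inference is easy. The number of labels determines $\#\{t:X_t\ge\tau\}$ up to $O_{\mathbb P}(\sqrt T)$. The candidate sets are nested, so all but $O_{\mathbb P}(\sqrt T)$ of the labelling probabilities can be recovered. Inverse probability weighting then has error $O_{\mathbb P}(T^{-1/2})$.

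Now allow one more candidate, uniform labelling with probability $1/2$. Draw $\tau$ at random, let $x_i$ bisect its remaining range, and let $u_i=\mathbf 1[x_i\ge\tau]$. In the terminology of Appendix A, this is a scheme with $\bar\gamma_i=1/2$ and $c_i=1/8$. The construction in Appendix A.3 then gives two streams with identical observations whose means differ by about $1/4$. Consistent inference becomes impossible.

## 4 Conclusion

On observational streams, the cost of not knowing the labelling mechanism is, up to constants, the regret of learning it online. Conformal imputation has the optimal order of length for classes that cannot be learned, and it can be improved to a vanishing length for all others.

The lower bound uses adaptive streams and the one additional mechanism, so it makes no claim about i.i.d. data. We have not optimized the constants. Our procedure is computationally efficient only when its four learners are.

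## A Theorems and Proofs

### A.1 Online regression

We use three standard facts.

1. A regret bound that holds on all sequences of length $k$ also holds at earlier times. To see this, continue the sequence with $\mathrm{Bernoulli}(\varphi(x))$ outcomes, which cannot decrease the expected regret against $\varphi$. Hence $0\le R_j\le R_k\le k$ for integers $j\le k$.
2. Restarting the learner gives $R_{j+k}\le R_j+R_k$.
3. The square loss is 2-mixable (Vovk, 1990). Given finitely many learners with cumulative losses $L_a$ and a prior $Q$, some learner has, on every binary sequence, cumulative loss at most
$$-\tfrac12\log\sum_aQ(a)e^{-2L_a}=\min_{Q'}\Big\{\sum_aQ'(a)L_a+\tfrac12\mathrm{KL}(Q'\|Q)\Big\}. \tag{4}$$
In particular, $R_k(\mathcal G^+)\le R_k(\mathcal G)+1$.

**Lemma A.1.** *For every class $\mathcal H$ and integer $k\ge1$, there is a deterministic learner such that, for all weights $\omega_s\in[0,1]$, outcomes $o_s\in[0,1]$, comparators $\varphi\in\mathcal H$ and times $t$,*
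$$\sum_{s\le t}\omega_s\big[(h_s-o_s)^2-(\varphi(x_s)-o_s)^2\big]\le(R_k(\mathcal H)+1)\Big(1+\frac1k\sum_{s\le t}\omega_s\Big).$$

*Proof.* Take a learner with $k$-round regret at most $R_k(\mathcal H)+1$. Pass it round $s$ with probability $\omega_s$, with a $\mathrm{Bernoulli}(o_s)$ outcome, and restart it after every $k$ passed rounds. Its expected regret on the passed rounds is at most the right-hand side.

Let $h_s$ be its expected prediction at $x_s$. That prediction is independent of the coins of round $s$. The difference of losses is affine in the outcome and convex in the prediction, so Jensen's inequality concludes. ∎

A *scheme* consists of a finitely supported random $\gamma\in\mathcal G$, finite $\sigma$-fields $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$ with $\mathcal K_0$ trivial, and variables $x_i,u_i,a_i$ such that:

- $x_i\in\mathcal X$ is $\mathcal K_{i-1}$-measurable;
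- $u_i\in[0,1]$ and $a_i\in\{0,1\}$ are $\mathcal K_i$-measurable;
- $\mathbb P[a_i=1\mid\gamma,\mathcal K_{i-1},u_i]=\gamma_i:=\gamma(x_i)$.

Bars denote conditional means given $\mathcal K_{i-1}$, and we put $c_i=\mathrm{Cov}(u_i,\gamma_i\mid\mathcal K_{i-1})$.

For $L\ge1$, let $\Psi_L$ be the set of $C^2$ maps $\psi:J\to[0,1]$ with $|\psi'|,|\psi''|\le L$. Let $R^L_k$ be the minimax regret of the class $\{(x,\psi)\mapsto\psi(g(x)):g\in\mathcal G\}$ on $\mathcal X\times\Psi_L$. The identity lies in $\Psi_L$, so $R^L_k\ge R_k$.

**Lemma A.2.** *Let $K=4L+4/\kappa$. For every integer $k\ge1$, there is a scheme with all $c_i\ge0$ such that $S=\sum_{i\le k}c_i$ satisfies*
$$R^L_k\le1+K\,\mathbb ES,\qquad R^L_k\,\mathbb P[S\le b]\le1+K(b+1)\quad\text{for all }b>0 .$$

*Proof.* **Step 1: a finite game.** Past predictions enter the regret only through an additive term. Near-optimal contexts in the definition of $R^L_k$ can therefore be chosen as functions of the past outcomes alone. This gives a binary tree of contexts $(x_\nu,\psi_\nu)$, indexed by $\nu\in\{0,1\}^{<k}$. Choosing a near-optimal comparator at each leaf gives a finite set $\mathcal G_0\subseteq\mathcal G$. If each choice is within $1/(k+1)$ of optimal, then every learner has regret at least $R^L_k-1$ on some path against some $g\in\mathcal G_0$.

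A learner on the tree is a vector $h=(h_\nu)$ with entries in $[0,1]$. Let $r_{\nu,g}(h)$ be its largest regret against $g$ over the paths that descend from $\nu$. This is zero at the leaves. Elsewhere,
$$r_{\nu,g}(h)=\max_{o\in\{0,1\}}\big[(h_\nu-o)^2-(\psi_\nu(g(x_\nu))-o)^2+r_{\nu o,g}(h)\big], \tag{5}$$
which is convex and continuous in $h$.

For a law $\rho$ on $\mathcal G_0$, put $\Phi_\nu(\rho)=\min_h\sum_g\rho(g)r_{\nu,g}(h)$. Then $\Phi_\nu\le R^L_k$ at every node, and $\Phi_\nu=0$ at the leaves. By the minimax theorem, some $\rho_0$ has $\Phi_\varnothing(\rho_0)\ge R^L_k-1$.

**Step 2: two inequalities.** Let $\gamma\sim\rho$, and denote posterior laws by superscripts. In (5), replace the maximum for each $g$ by a maximum over the laws of $o$ given $\gamma=g$. The resulting objective for $\Phi_\nu(\rho)$ is linear in this channel and convex in $h$, so the minimum and maximum can be exchanged. The minimization then separates over $h_\nu$ and the two subtrees. Writing $\psi=\psi_\nu(\gamma(x_\nu))$, we obtain a channel for which
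$$\Phi_\nu(\rho)=\mathrm{Var}(o)-\mathbb E(\psi-o)^2+\mathbb E\Phi_{\nu o}(\rho^o)\le2\,\mathrm{Cov}(o,\psi)+\mathbb E\Phi_{\nu o}(\rho^o). \tag{6}$$
The inequality uses $\mathbb E(\psi-o)^2\ge\mathrm{Var}(\psi-o)$.

Next, let $a$ be any finite signal, with conditional laws $Q_g$ and marginal law $Q$. Let $h^a$ attain $\Phi_\nu(\rho^a)$, and aggregate these learners with prior $Q$. By (4), the aggregate $h$ satisfies
$$r_{\nu,g}(h)\le\sum_aQ_g(a)\,r_{\nu,g}(h^a)+\tfrac12\mathrm{KL}(Q_g\|Q)$$
for every $g$ in the support of $\rho$. Averaging over $\rho$ gives
$$\Phi_\nu(\rho)\le\mathbb E\Phi_\nu(\rho^a)+\tfrac12I(\gamma;a), \tag{7}$$
where $I$ is mutual information.

**Step 3: the scheme.** Draw $\gamma\sim\rho_0$ and start at the root. At step $i$, let $\nu$ be the current node and $\rho$ the law of $\gamma$ given $\mathcal K_{i-1}$. Set $x_i=x_\nu$. Given $\gamma$ and the past, draw three independent bits: $o_i$ from the channel in (6), and $a_i,a_i'\sim\mathrm{Bernoulli}(\gamma_i)$. Let $\mathcal K_i$ be generated by $\mathcal K_{i-1}$ and these bits, and move to the node $\nu o_i$.

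All moments in this step are conditional on $\mathcal K_{i-1}$. Let $\tilde o_i$ be whichever of $o_i$ and $1-o_i$ has nonnegative covariance with $\gamma_i$, and set $u_i=(\tilde o_i+a_i')/2$. Then
$$2c_i=|\mathrm{Cov}(o_i,\gamma_i)|+\mathrm{Var}(\gamma_i).$$
A Taylor expansion at $\bar\gamma_i$ gives
$$\mathrm{Cov}(o_i,\psi_\nu(\gamma_i))\le L|\mathrm{Cov}(o_i,\gamma_i)|+\tfrac L2\mathrm{Var}(\gamma_i)\le2Lc_i .$$
Mutual information is at most the mean divergence to any fixed law, and KL divergence is at most $\chi^2$ divergence. Hence
$$I(\gamma;a_i,a_i'\mid o_i)\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\gamma_i)\,\|\,\mathrm{Ber}(\bar\gamma_i)\big)\le\frac{2\,\mathrm{Var}(\gamma_i)}{\kappa(1-\kappa)}\le\frac{8c_i}\kappa .$$
Let $\Phi_i$ be the value of $\Phi$ at the node and posterior reached after step $i$. Applying (6), and then (7) at the child node, gives
$$\Phi_{i-1}\le\mathbb E[\Phi_i\mid\mathcal K_{i-1}]+Kc_i .$$

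**Step 4: stopping.** For every stopping time $\tau\le k$, optional stopping gives
$$R^L_k-1\le\mathbb E\Phi_\tau+K\,\mathbb E\sum_{i\le\tau}c_i .$$
Taking $\tau=k$ proves the first claim.

For the second, let $\tau$ be the first time the partial sum exceeds $b$, or $k$ if there is no such time. Then $\sum_{i\le\tau}c_i\le b+1$. Also $\Phi_\tau\le R^L_k\mathbf 1[S>b]$, because we stop at a leaf when $S\le b$. Substituting these two bounds concludes. ∎

**Lemma A.3.** *With $K$ as above, $R^L_k\le1+K(R_k+1)/\kappa$.*

*Proof.* Take the scheme of Lemma A.2 and a learner for $\mathcal G$ with regret at most $R_k+1$. We run the learner twice on the contexts $x_i$.

First use the outcomes $a_i$. The predictions are then $\mathcal K_{i-1}$-measurable, so the expected regret against $\gamma$ is
$$\mathbb E\sum_i(h_i-\gamma_i)^2\ge\mathbb E\sum_i\mathrm{Var}(\gamma_i\mid\mathcal K_{i-1}).$$

Next use Bernoulli outcomes with means $\bar\gamma_i+\kappa(u_i-\bar u_i)\in[0,1]$, drawn with fresh coins. Given $\mathcal K_{i-1}$ and the earlier coins, the expected regret of round $i$ is
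$$(h_i-\bar\gamma_i)^2+2\kappa c_i-\mathrm{Var}(\gamma_i\mid\mathcal K_{i-1}).$$

Adding the two runs gives $2\kappa\,\mathbb ES\le2(R_k+1)$. Now apply Lemma A.2. ∎

### A.2 The procedure

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},X_t,Y_t]$. Unmarked sums run over the rounds up to $t$, and $\delta$ is evaluated at the true mechanism.

**Proof of Lemma 2.1.** *The wealths.* The sum $\sum_jW^j\xi^j_t$ is the inner product of $(Y_t,e_t)-(f_t,\sigma_t)$ with the gradient of the quadratic in (iii) at its maximizer. Since $(Y_t,e_t)$ lies in the triangle, this sum is nonpositive. The total wealth therefore never exceeds $5$.

We have $|\xi^j|\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Consequently
$$\sum A\big(2\xi^j-(\xi^j)^2\big)\le4\log5<7,\qquad j=1,\dots,5. \tag{8}$$

For $j=4$, the bound $(\sigma-e)^2\le\sigma+e$ turns (8) into (c).

For $j=5$, use $z^2-e^2=2(m-f)z-(m-f)^2$ and $(\xi^5)^2\le\kappa^2v(\hat w)(m-f)^2$. This gives
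$$\sum Av(\hat w)z^2\le\hat V_t+7/\kappa^2. \tag{9}$$

For $j\le3$, write $(d^1,d^2,d^3)=(\delta,-\delta,\delta^2)$. The weighted regret of learner $j$ against the true mechanism equals
$$\sum A\big(2r^jd^j-|r^j|(d^j)^2\big)-\sum A\big(2r^jh^j-|r^j|(h^j)^2\big).$$
Since $(\xi^j)^2\le|r^j|(h^j)^2$, the second sum is at most $7$ by (8). Let $\mathrm{Reg}^j_t$ be the positive part of learner $j$'s regret. Then
$$\sum A\big(2r^jd^j-|r^j|(d^j)^2\big)\le7+\mathrm{Reg}^j_t. \tag{10}$$

*Learner 0.* Put $\chi=g(X)/(1+g(X))$ and $\Delta=h^0-\chi$. Write $\omega=\sigma(A+p)/2$ for the weight and $o=A/(A+p)$ for the outcome. The weighted regret of one round against $\chi$ is $\omega\Delta^2-M$, where
$$M=2\omega\Delta(o-\chi)=\sigma\Delta\,[A-(A+p)\chi].$$
By (1), $\mathbb E_tM_t=0$. Moreover $M^2\le4\omega\Delta^2\le4$. So $N_t=\prod(1+M/8)$ is a positive martingale, and
$$8\log N_t\ge\sum M-\tfrac12\sum\omega\Delta^2.$$
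Adding the inequality $\mathrm{Reg}^0_t\ge\sum(\omega\Delta^2-M)$ yields
$$\Gamma_t\ge1+\sum_{j=1}^3\mathrm{Reg}^j_t+\tfrac12\sum\omega\Delta^2 .$$
Clipping $\hat w$ amounts to clipping $h^0$ to the interval of possible values of $\chi$, on which $h\mapsto1/h-1$ is Lipschitz. Hence $|\delta|\le C|\Delta|$. Since $A\sigma\le2\omega$, we get $\sum A\sigma\delta^2\le C\Gamma_t$.

*Part (a).* For $j=3$, the summand in (10) is at least $A(e-3\sigma)\delta^2$. Therefore $\sum Ae\delta^2\le C\Gamma_t$. Points of the triangle satisfy $|f-m|\le\sigma$, so $|z|\le e+\sigma$, and
$$\sum A(e+|z|)\delta^2\le C\Gamma_t. \tag{11}$$
Now (10) with $j=1,2$ gives $|\sum Az\delta|\le C\Gamma_t$. This proves (a), because $p(\hat Y-Y)=\zeta-Az\delta/\kappa$.

*Part (b).* On $[1/(1-\kappa),1/\kappa]$, the function $v$ is at least $\kappa$ and is $(2/\kappa)$-Lipschitz. So $v(w)/v(\hat w)$ and its reciprocal are both at most
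$$1+C|\delta|\le1+\epsilon+C\delta^2/\epsilon .$$
Both claims follow from this bound, (9) and (11), using $z^2\le|z|$ and $e^2\le e$. ∎

**Proof of Proposition 2.2.** Rescale learners 1, 2 and 3 from $[-1,1]$ to $[0,1]$, which changes their regrets by a factor of $4$. Each learner then competes with $\psi_t(g(X_t))$, where $\psi_t\in\Psi_L$ is known before it predicts and $L$ depends only on $\kappa$. Use the learners of Lemma A.1 with horizon $\lceil k\rceil$. By Lemma A.3, a learner with total weight $\Omega$ has regret at most $C(1+R_k)(1+\Omega/k)$.

For learners 1, 2 and 3, we have $\Omega\le\sum A(e+\sigma)$. For learner 0, (1) gives $\mathbb E\Omega\le\kappa^{-1}\mathbb E\sum A\sigma$. By Lemma 2.1(c), $\mathbb E\Omega\le Ck$ in all four cases. This proves the first claim.

Now take $k=n$. Each total weight is at most $\sum(A+p)$, whose $L^2$ norm is at most $3n$. Also $\mathbb P[\log N_T>x]\le e^{-x}$ by Markov's inequality. Since $\Gamma_T\ge1$, it follows that $\|\Gamma_T\|_{L^2}\le C(1+R_n)$.

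By (1), $\mathbb E_t\zeta_t=0$ and
$$\mathbb E_t\zeta_t^2=p(w_t-p)z_t^2=\mathbb E_t[A_tv(w_t)z_t^2].$$
Hence $\mathbb E(\sum\zeta)^2=\mathbb EU_T$. In the same way, $n^2\,\mathbb E(\theta^{\rm or}_T-\theta_T)^2=\mathbb EV_T$.

Lemma 2.1(b) gives $\mathbb EU_T\le(1+3\epsilon)\mathbb EV_T+C\,\mathbb E\Gamma_T/\epsilon$. Choosing $\epsilon=\min\{1,\sqrt{\mathbb E\Gamma_T/\mathbb EV_T}\}$ yields
$$\sqrt{\mathbb EU_T}\le\sqrt{\mathbb EV_T}+C\sqrt{\mathbb E\Gamma_T}.$$
Lemma 2.1(a) and the triangle inequality conclude. ∎

**Proof of Proposition 2.3.** Fix a sign and $0<\beta\le\kappa/3$, and let $b=\frac12\beta^2e^{3\beta/\kappa}$. Put $q_t=A_tv(w_t)z_t^2$. Then $|\zeta_t|\le1/\kappa$ and $0\le bq_t\le\beta/\kappa$. Using $1-e^{-x}\ge xe^{-x}$, we get
$$\mathbb E_te^{\pm\beta\zeta_t-bq_t}\le\mathbb E_te^{\pm\beta\zeta_t}-be^{-2\beta/\kappa}\,\mathbb E_tq_t\le1+\tfrac12\beta^2e^{\beta/\kappa}\big(\mathbb E_t\zeta_t^2-\mathbb E_tq_t\big)=1 .$$
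So $Z_t=\exp(\pm\beta\sum\zeta-bU_t)$ is a supermartingale.

By Lemma 2.1(a) and (b) with $\epsilon=\beta$, there is $C_1=C_1(\kappa)$ such that
$$\log Z_t+8C_1\beta\log N_t\ge\pm\beta pt(\hat\theta_t-\theta_t)-\tfrac12\beta^2(1+C_1\beta)\hat V_t-C_1\beta(1+\mathrm{Reg}_t).$$
Take $\beta=\lambda/(1-8C_1\lambda)$ and divide by $1+8C_1\beta=\beta/\lambda$. The left side becomes the logarithm of a weighted geometric mean of $Z_t$ and $N_t$. For $\lambda_0$ small and $C_0$ large, the AM–GM inequality therefore gives
$$\exp\{\pm\lambda pt(\hat\theta_t-\theta_t)-\Pi_t\}\le\frac{Z_t+8C_1\beta N_t}{1+8C_1\beta}=:H_t .$$
Here $H_0=1$ and $\mathbb E_tH_t\le H_{t-1}$. Ville's inequality, applied once for each sign, proves (2).

Under the additional hypothesis, Hoeffding's lemma shows that $H'_t=\exp\{\lambda p\sum(Y-\mu)-\lambda^2p^2t/8\}$ is a supermartingale. It is determined by $\mathcal F_{t-1}$ and $Y_t$, so $H_tH_t'$ is also a supermartingale. With the plus sign, $E_t\le H_tH'_t$, and optional stopping concludes. ∎

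### A.3 Proof of Theorem 2.4

**Upper bound.** Run the procedure for $\mathcal G^+$, with the learners of Proposition 2.2 and $\lambda=\lambda_0/\sqrt k$. The interval (2) is valid on every stream with mechanism in $\mathcal G^+$. If $\mathbb E\sum_{t\le T}A_te_t\le k$, then $\mathbb E\hat V_T\le k/\kappa^2$ and $\mathbb E\,\mathrm{Reg}_T\le C(1+R_k)$. The expected length at time $T$ is then at most
$$C(\sqrt k+R_k)/n. \tag{12}$$

Let $b_t=\inf I_t$, and let $\tilde Y_t$ be the projection of $Y_t$ onto $[b_t,b_t+\ell]$. Write
$$Y_t=b_t+\ell Y^{\rm in}_t+2Y^{\rm out}_t-1,\qquad Y^{\rm in}_t=\frac{\tilde Y_t-b_t}{\ell},\qquad Y^{\rm out}_t=\frac{1+Y_t-\tilde Y_t}2,$$
with $Y^{\rm in}_t=0$ if $\ell=0$. Both new sequences lie in $[0,1]$, satisfy (1), and are observed when $A_t=1$.

Apply the procedure to each of them, at level $\alpha/2$ and with $m_t=1/2$. Use $k=n$ for $Y^{\rm in}$ and $k=\eta n$ for $Y^{\rm out}$. The second choice meets the condition for (12), because under (3)
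$$\mathbb E\sum_tA_t\big|Y^{\rm out}_t-\tfrac12\big|\le p\sum_t\mathbb P[Y_t\notin I_t]\le\eta n .$$
Combining the two intervals gives a valid interval for $\theta_T$. By (12), its expected length under (3) is at most $C[\ell\varrho(n)+\eta\varrho(\eta n)]$.

**Lower bound.** Take $I_t=[0,\ell]$, and let $(s,k)$ be either $(\ell,\lfloor n/2\rfloor)$ or $(1,\lfloor\eta n/2\rfloor)$. We will show that in both cases
$$\mathcal L_T(\ell,\eta)\ge c\,s(\sqrt k+R_k)/n. \tag{13}$$
This suffices, since $R_x\le3R_{\lfloor x/2\rfloor}$ for $x\ge4$. The hypothesis $\eta n\ge C$ lets us assume that $k$ exceeds any given constant.

*Two streams with the same observations.* Take any scheme of length $k$. Extend it for $i>k$ by setting $x_i=x_k$ and $u_i=0$, and drawing $a_i\sim\mathrm{Bernoulli}(\gamma_i)$.

If $a_i=1$, let $u_i'=u_i$. Otherwise draw $u_i'$, with fresh randomness, from the law of $u_i$ given $\mathcal K_{i-1}$ and $a_i=1$. Given $\mathcal K_{i-1}$ and $u'_1,\dots,u'_{i-1}$, the variables $u_i'$ and $a_i$ are then independent, and the conditional mean of $u_i'-u_i$ is
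$$\frac{\mathbb E[u_i\gamma_i\mid\mathcal K_{i-1}]}{\bar\gamma_i}-\bar u_i=\frac{c_i}{\bar\gamma_i}. \tag{14}$$

Let $B_t$ be i.i.d. $\mathrm{Bernoulli}(p)$ variables, independent of everything else. Cut time into epochs, each ending at a round with $B_t=1$. The epoch lengths $G_i$ are i.i.d. geometric, with $\mathbb E[pG_i]=1$, $\mathbb E(pG_i)^2\le2$ and $\mathbb E(pG_i)^3\le6$. For $t$ in epoch $i$, set
$$X_t=(x_i,\bar\gamma_i),\qquad A_t=B_ta_i,\qquad Y_t=su_i,\qquad Y_t'=su_i' .$$

To check (1), condition on $B_1,\dots,B_{t-1}$, which determine $i$, and on $\mathcal K_{i-1}$.

- Given also $\gamma$ and $u_i$, the probability that $A_t=1$ is $p\gamma(x_i)$. So, conditionally on $\gamma=g$, the sequence $(X_t,Y_t,A_t)$ is a stream with mechanism $g$.
- Given instead $u'_1,\dots,u_i'$, this probability is $p\bar\gamma_i$. So $(X_t,Y_t',A_t)$ is a stream with the logged mechanism.

The observations coincide, because $A_tY_t=A_tY'_t$. A valid interval, computed with the same internal randomness, thus contains both $\theta_T$ and $\theta'_T$ with probability at least $1-2\alpha$.

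The primed stream satisfies (3). For the first choice of $(s,k)$ it is never miscovered. For the second, it is miscovered only during the first $k$ epochs, whose expected total length is $k/p\le\eta T$.

Since $k/p\le T/2$, Chebyshev's inequality shows that these $k$ epochs end by time $T$ with probability at least $1-1/k$. On that event,
$$\theta'_T-\theta_T=\frac snD,\qquad D=\sum_{i\le k}pG_i(u_i'-u_i).$$
Let $\beta=(1-2\alpha)/4$ and assume $k\ge1/\beta$. If $\mathbb P[|D|<b]\le2\beta$, then a valid interval has length at least $sb/n$ with probability at least $1-2\alpha-3\beta=\beta$. Therefore
$$\mathbb P[|D|<b]\le2\beta\quad\Longrightarrow\quad\mathcal L_T(\ell,\eta)\ge\beta sb/n. \tag{15}$$

*The term $\sqrt k$.* Let $\gamma$ and $x_i$ be constant, and let the $u_i$ be independent fair coins. The summands of $D$ are then i.i.d. and centred. Their variance is at least $\kappa/2$, and their third absolute moment is at most $6$. By the Berry–Esseen theorem, $\mathbb P[|D|<c\sqrt k]\le2\beta$ for $c$ small and $k$ large. So (15) gives $\mathcal L_T(\ell,\eta)\ge cs\sqrt k/n$.

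This proves (13) when $R_k\le C_2\sqrt k$, for any fixed constant $C_2$.

*The term $R_k$.* Suppose that $R_k>C_2\sqrt k$, and use the scheme of Lemma A.2 with $L=1$. Put $c_2=\beta/(2K)$. Since $R^1_k\ge R_k$, for $C_2$ large we have
$$\mathbb P[S\le c_2R_k]\le Kc_2+\frac{K+1}{R_k}\le\beta .$$
By (14), $D$ is the sum of $\sum_{i\le k}c_i/\bar\gamma_i\ge S$ and a centred martingale term with variance at most $2k$. By Chebyshev's inequality, the martingale term exceeds $c_2R_k/2$ in absolute value with probability at most $8k/(c_2R_k)^2$. This is at most $\beta$ for $C_2$ large.

Hence $\mathbb P[|D|<c_2R_k/2]\le2\beta$, and (15) gives (13). ∎
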